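# Selecting and Counting All Phrases of a Corpus with an Optimal Differentially Private Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A private vocabulary is usually learned from a noisy word histogram whose small entries have been removed. For examples of $N$ words and $L=\log(1/\delta)$, the $(\epsilon,\delta)$-differentially private histogram of Hoory et al. (2021) needs a threshold of order $\sqrt{NL(L+\log N)}/\epsilon$, and it covers single words only. We release a histogram of **all phrases, of all lengths at once**, with the lower threshold $O((\sqrt{NL}+L\log N)/\epsilon)$. With probability one, every phrase that reaches this threshold is kept and no absent phrase is reported. The threshold does not depend on the size of the corpus or of the alphabet. Outside extreme ranges of $\delta$, it is optimal even for single words.

We then show that, for a corpus of $n$ examples and a wide range of parameters, the optimal maximum error of the phrase counts is $\Theta(\sqrt{NL\log n}/\epsilon)$. In that range, this closes the polylogarithmic gap left by Bernardini et al. (2025) for document counting under approximate differential privacy.

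## 1 Introduction

Language models for specialized domains benefit from a vocabulary learned on text from that domain. When the text is sensitive, the vocabulary must be protected too, since one token can be a person's name.

Hoory et al. (2021, Theorem 1) solve this problem by adding Gaussian noise to the word histogram and discarding entries below a threshold. Suppose each example contributes to at most $N$ words, with $\ell_2$ norm at most $k$ and $\ell_\infty$ norm at most $m$. Their threshold is then of order
$$m+k\sqrt{L(L+\log N)}/\epsilon .\tag{1}$$
In their application an example counts once for each word it contains, so $k=\sqrt N$ and $m=1$.

Many useful units of text are not words. A word histogram cannot reveal a common multi-word term. After thresholding, it also loses a common suffix that occurs only in rare words. One could treat each substring as a separate word, but an example has about $N^2/2$ substrings, and the threshold grows by a factor of order $\sqrt N$.

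We show that this cost can be avoided entirely. Theorem 1 releases all phrases with threshold
$$T=O\big((k\sqrt L+mL\log N)/\epsilon\big),$$
and estimates a count $c$ to within $5\sqrt{Tc}$. Theorem 2 refines the large counts, and Theorem 3 gives lower bounds for all private algorithms. Table 1 compares the results.

| Result | Covers | Threshold | Maximum error |
|---|---|---|---|
| Hoory et al. | words | $\sqrt{L+\log N}$ | at least the threshold |
| Hoory et al., run on substrings | phrases | $\sqrt{N(L+\log N)}$ | at least the threshold |
| Bernardini et al. | phrases | same as the error | $\log N\,\big(\log n+\sqrt{\log\lvert X\rvert\log\log N}\big)$ |
| **Theorems 1 and 2** | phrases | $1$ | $\sqrt{\log n}$ |
| **Theorem 3 (lower bounds)** | phrases | $1$ | $\sqrt{\log n}$ |

*Table 1: Orders of magnitude in units of $\sqrt{NL}/\epsilon$, when an example counts once for each item it contains. Here $X$ is the alphabet. The table assumes that $N$ is large, $\delta\le\epsilon^2/N$, $n\ge(NL/\epsilon)^2$ and $L\max\{\log n,\log^{10}N\}\le N$. Our upper bounds hold with probability one.*

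## 2 Previous Work

Two corpora are neighbors if one is obtained from the other by adding an example.

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.

Replacing an example takes two such steps, so our upper bounds also hold for replacement, with different constants.

### 2.1 Releasing Word Histograms

Thresholded noisy histograms go back to Korolova et al. (2009). Wilkins et al. (2022) analyze the Gaussian version exactly, and Lebeda and Retschmeier (2024) improve it with correlated noise. Both gain constant factors in (1). Desfontaines et al. (2022) and Harrison and Manurangsi (2026) directly design the probability of keeping an item as a function of its count, as we do.

The bounded noise of Dagan and Kur (2022) already yields threshold $O(\sqrt{NL}/\epsilon)$ for single words when $L\le N/\operatorname{polylog}N$. Our contribution is to reach that threshold for all phrases simultaneously.

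### 2.2 Releasing Phrases

Kim et al. (2021) extract private n-grams by testing a phrase only after its subphrases have been accepted. They divide the privacy budget among the lengths. We use the same pruning rule without dividing the budget.

The closest work is that of Bernardini et al. (2025, Theorems 2 and 7). With probability $1-\beta$, they estimate the number of examples containing each phrase to within
$$O\Big(\epsilon^{-1}\sqrt{NL}\,\log N\,\big(\log(nN/\beta)+\sqrt{\log|X|\log\log N}\big)\Big).$$
Their lower bound for large alphabets is $\Omega(\sqrt N/(\epsilon\log N))$. Guo et al. (2026) give a faster algorithm for pure DP. Ghazi et al. (2023) and Bao et al. (2026) study related problems on trees, where a record occupies a single path.

Several of our ideas have earlier sources:

- Charging an individual only for tests with one designated outcome appears in Kaplan et al. (2021) and Cohen and Lyu (2023).
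- Lemma 1 adapts the first-moment bound for longest increasing subsequences (Hammersley, 1972).
- Section 3.3 follows Bernardini et al. in selecting candidates first and then using heavy paths. We make the decomposition two-sided and replace their binary tree mechanism by chaining over nets.
- Section 4 uses fingerprinting (Tardos, 2008; Bun et al., 2014), replication of records (Steinke and Ullman, 2016) and inner-product tracing (Dwork et al., 2015).

## 3 Constructing Differentially Private Phrase Histograms

### 3.1 Problem Formulation

Throughout, $N\ge2$, $0<\epsilon\le1$, $0<\delta\le1/e$ and $L=\log(1/\delta)$. Implied constants are absolute. Appendix A states the outside results that we use.

Let $X$ be a countable set of words. An *example* is a string of at most $N$ words, and a *corpus* $D$ is a multiset of $n$ examples. Our algorithms do not need to know $n$. A *phrase* is a nonempty string. We write $Q\preceq P$, and call $Q$ a subphrase of $P$, if $Q$ occurs contiguously in $P$. The set $\mathrm{Ph}(v)$ of phrases occurring in an example $v$ has at most $N^2$ elements.

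**Definition 2.** A *counting rule* assigns to each example $v$ a function $f_v$ from phrases to $[0,m]$ that vanishes outside $\mathrm{Ph}(v)$. The rule is *$(k,m)$-admissible* if, for every $v$:

(a) $f_v(P)\le f_v(Q)$ whenever $Q\preceq P$;

(b) there are $w_1,\dots,w_N\ge0$ with $\sum_iw_i^2\le k^2$ such that each $P\in\mathrm{Ph}(v)$ has an occurrence $v_i\cdots v_{i'}$ with $f_v(P)\le\min\{w_i,w_{i'}\}$.

The *count* of $P$ is $c(P)=\sum_{v\in D}f_v(P)$.

Every nonnegative word rule allowed by Theorem 1 of Hoory et al. is admissible with the same $k$ and $m$. To see this, extend it by zero to longer phrases, put $w_i=f_v(v_i)$ at the first occurrence of each word, and put $w_i=0$ elsewhere. Our main case is the *presence rule* $f_v(P)=\mathbf 1[P\preceq v]$, which is $(\sqrt N,1)$-admissible.

### 3.2 Selecting the phrases

By rescaling the counts and the output, we may assume $m=1$. The algorithm runs independent rounds $j=1,2,\dots$. Each round uses a probability $p_j$ that rises from exactly $0$ to exactly $1$ as the count grows.

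Set $\lambda=1+11L/\epsilon$. For round $j$, put $\theta=L/(kj)^2$ and $z^*=8\log(Nj)$, and define
$$b(z)=\begin{cases}\tfrac12\min\{1,\sqrt\theta\,e^{z/8}\},&0\le z<z^*,\\[2pt] \max\{z/2,\;L/(Nj)^2\},&z\ge z^*.\end{cases}$$
Let $z_0=0$ and $z_{i+1}=z_i+b(z_i)/\lambda$. Stop at the first index $I$ with $z_I\ge L+z^*$, and put $z_{-i}=-z_i$.

Let $\varphi_j$ be the continuous function that equals $z_{i-I}$ on $[2i,2i+1]$ for $0\le i\le2I$, is linear between these plateaus, and is constant beyond the first and last of them. Define
$$p_j(c)=\begin{cases}0,&c<1,\\ 1/(1+e^{-\varphi_j(c)}),&1\le c<4I,\\ 1,&c\ge4I.\end{cases}$$

Given $T$, put $a_j=Tj(j-1)/2$ and construct $h$ as follows.

1. Independently for each round $j$ and phrase $P$, let $P$ *pass* with probability $p_j(c(P)-a_j)$. Otherwise it *fails*.
2. Let $S_j$ be the set of phrases $P$ such that every $Q\preceq P$ passes in round $j$.
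3. Set $h(P)=a_j+1$ for the largest $j$ with $P\in S_j$. Set $h(P)=0$ if there is no such $j$.

Only phrases of the corpus can pass, and only in finitely many rounds.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $(k,m)$-admissible rule and*
$$T=C\,\frac{k\sqrt L+mL\log N}{\epsilon},$$
*the histogram $h$ is $(\epsilon,\delta)$-DP. With probability one, every phrase $P$ satisfies*
$$c(P)-5\sqrt{T\,c(P)}\le h(P)\le c(P),\qquad\text{and}\qquad h(P)>0\ \text{ if }\ c(P)\ge T .$$

An example may affect order $N^2$ tests in each round. The next lemma shows why it pays for far fewer. Its minimal failed phrases form an increasing sequence of intervals, and such a sequence cannot contain many unlikely failures.

**Lemma 1.** *Let each $P\in\mathrm{Ph}(v)$ fail independently with probability $q_P>0$. Call $P$ tested if none of its proper subphrases fails. Given $\theta_1,\dots,\theta_N\ge0$, fix an occurrence $v_i\cdots v_{i'}$ of each $P$ and put $\theta_P=\min\{\theta_i,\theta_{i'}\}$. Then*
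$$\mathbb E\exp\Big(\frac14\sum_{P\text{ tested}}\min\{q_P,\theta_Pq_P^{3/4}\}\Big)\le\exp\Big(3\sum_i\theta_i\Big).$$

*Proof.* Put $\omega_P=\min\{1,\theta_Pq_P^{-1/4}\}$, and let $F$ be the set of tested phrases that fail. Then $F$ is an antichain for $\preceq$.

The chosen occurrences of the members of an antichain are never nested. Their left endpoints are therefore distinct, their right endpoints are distinct, and the two come in the same order. Thus an antichain is determined by its set of left endpoints and its set of right endpoints.

For $0<u<1$, let $F_u=\{P\in F:\omega_P>u\}$ and $y_i(u)=\min\{1,(\theta_i/u)^2\}$. If $\omega_P>u$ and $P$ has endpoints $i,i'$, then $q_P\le y_i(u)y_{i'}(u)$. Summing over the two sets of endpoints gives
$$\mathbb E\,e^{|F_u|}=\sum_{G\text{ antichain}}(e-1)^{|G|}\Pr[G\subseteq F_u]\le\prod_i\big(1+\sqrt{e-1}\,y_i(u)\big)^2\le e^{3\sum_iy_i(u)}.$$
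We have $\sum_{P\in F}\omega_P=\int_0^1|F_u|\,du$ and $\int_0^1y_i(u)\,du\le2\theta_i$. Hölder's inequality now gives
$$\log\mathbb E\exp\Big(\sum_{P\in F}\omega_P\Big)\le\int_0^1\log\mathbb E\,e^{|F_u|}\,du\le6\sum_i\theta_i.\tag{2}$$

Next, reveal the outcomes one at a time, in order of phrase length. Whether $P$ is tested is known before its own outcome is revealed. Since $\omega_P\le1$,
$$\mathbb E\,e^{-\omega_P\mathbf 1[P\text{ fails}]}=1-q_P(1-e^{-\omega_P})\le e^{-q_P\omega_P/2}.$$
Successive conditioning yields
$$\mathbb E\exp\Big(\frac12\sum_{P\text{ tested}}q_P\omega_P-\sum_{P\in F}\omega_P\Big)\le1.\tag{3}$$
The lemma follows from (2), (3) and the Cauchy–Schwarz inequality. □

*Proof of Theorem 1.*

**Length of a round.** The function $b$ is nondecreasing, so an interval $[u,u')\subset[0,\infty)$ contains at most $1+\lambda(u'-u)/b(u)$ of the points $z_i$. Put $u_0=z^*+L/(Nj)^2$. We count the points in three ranges.

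- Summing over unit intervals, $[0,z^*)$ contains $O(\lambda(z^*+\theta^{-1/2}))$ points.
- The interval $[z^*,u_0)$ contains at most $1+\lambda$ points.
- Each interval $[2^ru_0,2^{r+1}u_0)$, $r\ge0$, contains at most $1+2\lambda$ points. Since $L+z^*\le(Nj)^2u_0$, only $O(\log(Nj))$ of these intervals are needed.

Hence $4I=O\big(\lambda(jk/\sqrt L+\log(Nj))\big)$, which is at most $jT$ when $C$ is large enough.

**Accuracy.** If $P\in S_j$, then $c(P)\ge a_j+1$. This proves $h(P)\le c(P)$.

If $c(P)\ge a_j+jT=a_{j+1}$, then by Definition 2(a) all subphrases of $P$ pass in round $j$, so $P\in S_j$. The case $j=1$ proves the threshold claim.

Let $j$ be the largest index with $P\in S_j$, or $0$ if there is none. Then $c(P)<a_{j+2}$. If $j\le1$, the error is at most $c(P)\le\sqrt{3Tc(P)}$. If $j\ge2$, the error is at most $(2j+1)T\le\frac52jT$, while $c(P)\ge Tj^2/4$. In both cases it is at most $5\sqrt{Tc(P)}$.

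**Reduction to one example.** Fix two corpora that differ by an example $v$, taken in either order. The output is determined by the sets $S_j\cap\mathrm{Ph}(v)$ and the outcomes of the phrases outside $\mathrm{Ph}(v)$. The latter are independent of the former and have the same law under both corpora. It suffices to prove privacy for the sets $S_j\cap\mathrm{Ph}(v)$, in the finitely many rounds where some phrase can pass under either corpus.

In these rounds, replace $p_j(c)$ by $1/(1+e^{-\varphi_j(c)})$ for all $c$. Each probability changes by at most $e^{-z_I}\le\delta(Nj)^{-8}$. Each of the two laws therefore changes in total variation by at most
$$\sum_{j\ge1}N^2\delta(Nj)^{-8}\le\delta/8.$$
Write $\mu=\prod_j\mu_j$ and $\mu'=\prod_j\mu'_j$ for the modified laws.

**One test.** Fix a round $j$ and a phrase $P\in\mathrm{Ph}(v)$. Let $A(x)=\log(1+e^x)$. Then $B_x(o)=e^{xo-A(x)}$, for $o\in\{0,1\}$, is the law of a test whose log-odds of passing are $x$.

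Let $x,x'$ be the log-odds of $P$ under the two corpora, and put $\tilde x=x'+\lambda(x-x')$. Then
$$B_x(o)^\lambda B_{x'}(o)^{1-\lambda}=e^{\kappa_P}B_{\tilde x}(o),\qquad \kappa_P=A(\tilde x)-\lambda A(x)-(1-\lambda)A(x').\tag{4}$$
By convexity of $A$,
$$\kappa_P\le A(\tilde x)-A(x')-A'(x')(\tilde x-x').\tag{5}$$

If $x=x'$, then $\kappa_P=0$. Otherwise, because the count changes by $f_v(P)\le1$, it crosses only one sloped piece of $\varphi_j$. Thus $x$ and $x'$ lie between two consecutive terms of $(z_i)$. Let $z$ be the smaller absolute value of these two terms. Then
$$|x'|\ge z,\qquad|\tilde x-x'|\le f_v(P)\,b(z).$$
We use the bounds $0\le A'\le1$, $A''(y)\le e^{-|y|}$ and $|(\log A'')'|\le1$. Put $q_P=B_{\tilde x}(0)$.

*Suppose $z<z^*$.* Let $r=A''(\tilde x)=q_P(1-q_P)$. Since $b(z)\le\frac12$, we have $A''\le e^{1/2}r$ between $x'$ and $\tilde x$. We also have $r\le e^{1/2-z}$, so $e^{z/4}\le e^{1/8}r^{-1/4}$. Taylor's theorem applied to (5) gives
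$$\kappa_P\le\frac{e^{5/8}}8\min\{r,\;\theta f_v(P)^2r^{3/4}\}\le\frac14\min\{q_P,\;\theta f_v(P)^2q_P^{3/4}\}.\tag{6}$$

*Suppose $z\ge z^*$.* If $b(z)=z/2$, then $A''\le e^{-z/2}$ between $x'$ and $\tilde x$, and
$$\kappa_P\le z^2e^{-z/2}/8\le2e^{-z/4}\le2/(Nj)^2.$$
Otherwise (5) gives $\kappa_P\le b(z)=L/(Nj)^2$. The phrases with $z\ge z^*$ therefore contribute at most $2L/j^2$ in total.

**All tests.** A value $U$ of $S_j\cap\mathrm{Ph}(v)$ determines the tested phrases: they are those whose proper subphrases all lie in $U$. It also determines their outcomes, and its probability is the product of the probabilities of these outcomes. By (4),
$$\sum_U\mu_j(U)^\lambda\mu'_j(U)^{1-\lambda}=\tilde{\mathbb E}\exp\Big(\sum_{P\text{ tested}}\kappa_P\Big),$$
where under $\tilde{\mathbb E}$ the phrases fail independently with probabilities $q_P$.

Apply (6) and Lemma 1 with $\theta_i=\theta w_i^2$ and the occurrences from Definition 2(b). The right side is at most $\exp(2L/j^2+3\theta k^2)=e^{5L/j^2}$. The product over all rounds is at most $e^{9L}$. By Markov's inequality,
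$$\mu\{\mu>e^\epsilon\mu'\}\le e^{9L-(\lambda-1)\epsilon}=\delta^2\le\delta/2 .$$
So $\mu(E)\le e^\epsilon\mu'(E)+\delta/2$ for every event $E$. Returning to the unmodified laws adds at most $(1+e^\epsilon)\delta/8\le\delta/2$. □

**Corollary 1.** *Let $X$ be a set of characters, let $N$ bound the number of characters in an example, and use the presence rule. Then $h$ is positive on every string that occurs in at least $C(\sqrt{NL}+L\log N)/\epsilon$ examples, and it vanishes on every string absent from the corpus. Any sub-word vocabulary computed from $h$ is $(\epsilon,\delta)$-DP.*

This follows from Theorem 1 by post-processing. It covers a frequent suffix even when every word containing that suffix is rare.

### 3.3 Refining the counts

From now on we use the presence rule. Once the set $S=S_1$ is released, it is public, and we can choose further measurements to suit it. It is closed under subphrases and has at most $nN^2$ elements. It is also the support of $h$, because $P\in S_j$ with $j\ge2$ forces $c(P)\ge T$. If $S$ is empty, there is nothing to refine.

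For $P\in S$, let $\mathrm{pre}(P)$ and $\mathrm{suf}(P)$ count the members of $S$ that have $P$ as a prefix and as a suffix, including $P$ itself. Define the *level*
$$\ell(P)=\lfloor\log_2\mathrm{pre}(P)\rfloor+\lfloor\log_2\mathrm{suf}(P)\rfloor .$$
It takes at most $H=1+2\lfloor\log_2|S|\rfloor$ values.

Call $P\in S$ a *$t$-extension* of $Q$ if $P=xQy$ with $|x|,|y|\le t$ and $\ell(P)=\ell(Q)$. Let $P^{(t)}$ be $P$ with $t$ words removed from each end. The *depth* $d(P)$ is the largest $t$ for which $P^{(t)}$ is nonempty and has level $\ell(P)$.

For each scale $s=1,2,4,\dots$, make the following choices.

1. Choose a maximal set $\mathcal N_s\subseteq S$ in which no two distinct members are $(s-1)$-extensions of a common phrase.
2. For each $P\in S$, choose $\pi_s(P)\in\mathcal N_s$ such that $P$ and $\pi_s(P)$ are $(s-1)$-extensions of a common phrase. Maximality makes this possible.
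3. Put $Z_s(P)=\pi_s(P)$ if $d(P)\ge2(s-1)$, and $Z_s(P)=\bot$ otherwise. The symbol $\bot$ occurs in no example, so $c(\bot)=0$.
4. Let $\mathcal P_s$ be the set of distinct pairs $(Z_s(P),Z_{2s}(P))$ with $Z_s(P)\ne\bot$.

We have $Z_1(P)=P$, and $Z_s(P)=\bot$ for $s>N$. Hence
$$c(P)=\sum_{s:\,Z_s(P)\ne\bot}\big[c(Z_s(P))-c(Z_{2s}(P))\big].\tag{7}$$
An example *splits* a pair if exactly one member of the pair occurs in it. The following lemma is proved in Appendix B.

**Lemma 2.** *For every finite set $S$ closed under subphrases, every example splits at most $12000\,NH/s$ pairs of $\mathcal P_s$.*

**Theorem 2.** *For the presence rule, there is an $(\epsilon,\delta)$-DP histogram $h^*$ that has the guarantees of Theorem 1, with a larger constant $C$. With probability one, it also satisfies*
$$0\le c(P)-h^*(P)\le O\Big(\frac{\sqrt{NL\log(nN)}+L\log^5(2L)}{\epsilon}\Big)\quad\text{for every phrase }P.$$
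*For single words, the factor $\log(nN)$ can be omitted.*

*Proof.* Compute $h$ and $S$ with budget $(\epsilon/3,\delta/3)$. Spend another third on the counts of the single words of $S$, using the bounded noise of Fact 2 with $\Delta=N$.

For each $s=2^i\le N$, release the differences $c(Z)-c(Z')$ for $(Z,Z')\in\mathcal P_s$. Use the noise of Fact 2 with
$$\Delta_i=\lceil12000\,NH/2^i\rceil,\qquad \epsilon_i=\frac{\epsilon}{6(i+1)^2},\qquad\delta_i=\frac{\delta}{6(i+1)^2}.$$
By Lemma 2, an example changes at most $\Delta_i$ of these differences, each by one. The whole release is $(\epsilon,\delta)$-DP by adaptive composition.

Put $L_i=\log(1/\delta_i)$. Substituting the noisy differences into (7) estimates every count in $S$ with error at most a known number
$$R=O\Big(\frac1\epsilon\sum_{0\le i\le\log_2N}(i+1)^2\Big[\sqrt{NHL_i/2^i}+L_i\log^2(2L_i)\Big]\Big).$$
The square-root terms sum to $O(\sqrt{NHL})$, and $H=O(\log(nN))$. If $L\le\sqrt N$, the other terms sum to $O(L\log^6N)=O(\sqrt{NL})$. If $L>\sqrt N$, then $\log N=O(\log(2L))$, and they sum to $O(L\log^5(2L))$.

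From each new estimate subtract its error bound, so that it never exceeds $c(P)$. For $P\in S$, let $h^*(P)$ be the largest of $h(P)$ and these lowered estimates. For $P\notin S$, put $h^*(P)=0$. The error is then less than $T$, and the same two cases show that $T=O((\sqrt{NL}+L\log(2L))/\epsilon)$. □

## 4 Evaluating Optimality

Part (i) of the next theorem is a standard fingerprinting argument, included for completeness. Part (ii) shows that the maximum error must grow with the corpus, although the threshold need not.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose $8\le L\le N/C_0$, $\delta\le\epsilon^2/N$ and $|X|\ge2N$. Let $\mathcal A$ be $(\epsilon,\delta)$-DP.*

*(i) Suppose that on every corpus, with probability at least $2/3$, $\mathcal A$ reports all words of count at least $\tau$ and no word of count zero. Then $\tau\ge c_0\sqrt{NL}/\epsilon$.*

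*(ii) Let $n\ge4NL/\epsilon$. Suppose that on every corpus of at most $n$ examples, with probability at least $2/3$, $\mathcal A$ estimates all phrase counts to within $\alpha$. Then*
$$\alpha\ge\frac{c_0}{\epsilon}\sqrt{NL\,\min\Big\{\log\frac{\epsilon n}{NL},\ \frac NL\Big\}} .$$

Both parts use $g=\lfloor L/(4\epsilon)\rfloor\ge L/(8\epsilon)$ copies of each example. Suppose an event has probability at most $\delta$ after $g$ examples are deleted. By Fact 1, its probability before the deletion is at most
$$\delta^{-1/4}(\delta+\delta/\epsilon)\le\frac{2\delta^{1/4}}{\sqrt N}<\frac1{2\sqrt N}.\tag{8}$$
The inequality in Fact 1 is linear, so (8) also holds when the probabilities are averaged over a random choice of corpus and event.

### 4.1 Bounding the Threshold

*Proof of (i).* Take the code of Fact 3 with $r=\lfloor\sqrt{N/(100\lceil L\rceil)}\rfloor\ge4$ rows. It has at most $N$ columns, and we assign a different word to each. For each row, put in the corpus $g$ copies of the example that lists the words where the row equals $1$. Read the output of $\mathcal A$ as a binary vector indexed by these words.

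If $\tau\le rg$, this vector satisfies the marking condition with probability at least $2/3$. Some row is then accused with probability at least $(2/3-\delta)/r\ge1/(2\sqrt N)$. Once its copies are deleted, that row is accused with probability at most $\delta$. This contradicts (8), so $\tau>rg$. □

### 4.2 Bounding the Error

*Proof of (ii).* Put $t=\lfloor\min\{\log_2(\epsilon n/(NL)),\,N/L\}\rfloor\ge2$. Take $B=\lfloor N/t\rfloor$ disjoint blocks of $t$ consecutive positions, and note that $B\ge N/(2t)\ge L/2$.

Encode $\sigma\in\{\pm1\}^N$ as the example whose $i$-th word is $(i,\sigma_i)$. For $i<j$ in one block and $w\in\{\pm1\}^{j-i-1}$, define
$$\psi_{i,j,w}(\sigma)=\sigma_i\sigma_j\,\mathbf 1[(\sigma_{i+1},\dots,\sigma_{j-1})=w].$$
Each coordinate of $\psi$ is a signed sum of four phrase indicators. There are at most $M=N2^t$ coordinates. For every $\sigma$,
$$\|\psi(\sigma)\|_2^2=K:=B\binom t2\ge\frac{Bt^2}4\ge\frac{Nt}8 .$$

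**Moments.** Fix $\rho$ with $\|\rho\|_\infty\le a$, and let $\sigma$ be uniform. Then $\langle\psi(\sigma),\rho\rangle$ is a sum of $B$ independent centered terms, one for each block. Each has the form
$$Y=\sum_j\sigma_jW_j,\qquad W_j=\sum_{i<j}\sigma_i\,\rho_{i,j,(\sigma_{i+1},\dots,\sigma_{j-1})}.$$
The outer sum is a martingale in increasing $j$. The inner sum is a martingale in decreasing $i$, with increments at most $a$ in absolute value. Orthogonality of martingale increments, and two applications of Fact 4, give
$$\mathbb E\langle\psi(\sigma),\rho\rangle^2\le a^2K,\qquad\|Y\|_p\le p\,a\,t\quad(p\ge2).\tag{9}$$

**The test.** Draw $\sigma^1,\dots,\sigma^M$ independently and uniformly, and include $g$ copies of each. The corpus has $gM\le n$ examples. From the output of $\mathcal A$, form the estimate
$$y=g\sum_l\psi(\sigma^l)+\eta .$$
When $\mathcal A$ is accurate, $\|\eta\|_\infty\le4\alpha$.

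Put $a=4\alpha+g$, and suppose for a contradiction that
$$a\le\frac g{100}\sqrt{K/L}.\tag{10}$$
Let $\rho^l$ be the vector $y-g\sum_{l'\ne l}\psi(\sigma^{l'})$ with each coordinate clipped to $[-a,a]$. Let $E_l$ be the event $\langle\psi(\sigma^l),\rho^l\rangle\ge gK/2$.

**With the example present.** Let $\xi_l$ be independent uniform signs. By Fact 5 and (9),
$$\mathbb E\sup_{\|u\|_\infty\le1}\frac1M\sum_l|\langle\psi(\sigma^l),u\rangle|\le\sqrt K+2\,\mathbb E\Big\|\frac1M\sum_l\xi_l\psi(\sigma^l)\Big\|_1\le3\sqrt K .$$
The last step holds because the averaged vector has at most $M$ coordinates and expected squared Euclidean norm $K/M$.

Choose $l$ uniformly. By Markov's inequality, the probability that $\mathcal A$ is accurate and $|\langle\psi(\sigma^l),\eta\rangle|>gK/2$ is at most $6a/(g\sqrt K)<1/6$. When $\mathcal A$ is accurate, no clipping occurs and $\rho^l=g\psi(\sigma^l)+\eta$. Hence $\Pr[E_l]\ge1/2$ for some fixed $l$.

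**With the example deleted.** Delete the $g$ copies of $\sigma^l$. Then $\rho^l$ is independent of $\sigma^l$, and we condition on $\rho^l$.

Put $\gamma=\sqrt{L/B}/(4eat)$, so that $e\gamma at\le\frac12$. By (9) and $p^p\le e^pp!$, each block satisfies
$$\mathbb E\,e^{\gamma Y}\le1+\sum_{p\ge2}(e\gamma at)^p\le e^{L/(8B)}.$$
By $t\sqrt B\le2\sqrt K$ and (10),
$$\frac{\gamma gK}2\ge\frac{g\sqrt{KL}}{16ea}\ge2L .$$
Therefore $\Pr[E_l]\le e^{L/8-2L}\le\delta$. Together with the previous step, this contradicts (8).

So (10) is false. When $C_0$ is large, $\sqrt{K/L}\ge200$, and it follows that $\alpha\ge g\sqrt{K/L}/800$. The bounds on $g$ and $K$ complete the proof. □

In the range of Table 1, Theorems 1–3 show that the optimal threshold is $\Theta(\sqrt{NL}/\epsilon)$ and the optimal maximum error is $\Theta(\sqrt{NL\log n}/\epsilon)$. One mechanism attains both.

## 5 Discussion and Future Work

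Up to a constant factor, selecting all phrases of a corpus requires no higher threshold than selecting its words. Counting them is harder by a factor of $\sqrt{\log n}$.

These results have limits. The constants are not optimized, and we claim no numerical gain at a particular setting such as $N=256$. For weighted word rules with $m\log N\gg k$, the threshold (1) can be smaller than ours. Theorems 2 and 3 concern the presence rule, and the optimal error remains open outside the range where they match. It would be useful to optimize the probabilities $p_j$ numerically and to measure the effect on trained tokenizers.

## References

- E. Bao, G. Cormode, X. Xiao and T. Yu. 2026. BetweenCut: Private heavy-node classification with doubly logarithmic error in tree height. arXiv:2610.10075.
- G. Bernardini, P. Bille, I. L. Gørtz and T. A. Steiner. 2025. Differentially private substring and document counting with near-optimal error. *PODS*; arXiv:2412.13813.
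- M. Bun, J. Ullman and S. Vadhan. 2014. Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- E. Cohen and X. Lyu. 2023. The target-charging technique for privacy analysis across interactive computations. *NeurIPS*.
- Y. Dagan and G. Kur. 2022. A bounded-noise mechanism for differential privacy. *COLT*; arXiv:2012.03817.
- D. Desfontaines, J. Voss, B. Gipson and C. Mandayam. 2022. Differentially private partition selection. *PoPETs*.
- C. Dwork and A. Roth. 2014. *The Algorithmic Foundations of Differential Privacy*.
- C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. 2015. Robust traceability from trace amounts. *FOCS*.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi and K. Wu. 2023. On differentially private counting on trees. *ICALP*; arXiv:2212.11967.
- P. Guo, R. Holland and H. Wu. 2026. Fast and optimal differentially private frequent-substring mining. arXiv:2603.09166.
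- J. M. Hammersley. 1972. A few seedlings of research. *Sixth Berkeley Symposium*.
- C. Harrison and P. Manurangsi. 2026. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167.
- S. Hoory et al. 2021. Learning and evaluating a differentially private pre-trained language model. *Findings of EMNLP*, 1178–1189.
- H. Kaplan, Y. Mansour and U. Stemmer. 2021. The sparse vector technique, revisited. *COLT*.
- K. Kim, S. Gopi, J. Kulkarni and S. Yekhanin. 2021. Differentially private n-gram extraction. *NeurIPS*; arXiv:2108.02831.
- A. Korolova, K. Kenthapadi, N. Mishra and A. Ntoulas. 2009. Releasing search queries and clicks privately. *WWW*.
- C. J. Lebeda and L. Retschmeier. 2024. The correlated Gaussian sparse histogram mechanism. arXiv:2412.10357.
- M. Ledoux and M. Talagrand. 1991. *Probability in Banach Spaces*.
- E. Rio. 2009. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability* 22.
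- T. Steinke and J. Ullman. 2016. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*; arXiv:1501.06095.
- G. Tardos. 2008. Optimal probabilistic fingerprint codes. *Journal of the ACM* 55(2).
- A. Wilkins, D. Kifer, D. Zhang and B. Karrer. 2022. Exact privacy analysis of the Gaussian sparse histogram mechanism. arXiv:2202.01100.

## A Standard results used in the proofs

**Fact 1** (Dwork and Roth, 2014). DP is preserved by post-processing, and both parameters add under adaptive composition. If $D$ and $D'$ differ by $g$ examples, iterating Definition 1 gives
$$\Pr[\mathcal A(D)\in E]\le e^{g\epsilon}\big(\Pr[\mathcal A(D')\in E]+\delta/\epsilon\big).$$

**Fact 2** (Dagan and Kur, 2022, Theorem 1.1). If $L\le q/(\log^2q\,(\log\log q)^4)$, then $q$ queries of sensitivity one can be answered with $(\epsilon,\delta)$-DP by adding i.i.d. noise of absolute value $O(\sqrt{qL}/\epsilon)$.

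We use the following consequence. Suppose neighbors change at most $\Delta$ coordinates of a finite vector, each by at most one. Then i.i.d. noise of absolute value
$$O\big((\sqrt{\Delta L}+L\log^2(2L))/\epsilon\big)$$
suffices for $(\epsilon,\delta)$-DP. Indeed, the unchanged coordinates do not affect privacy, and the theorem applies with $q=\Delta+\lceil C'L\log^4(2L)\rceil$ for a large constant $C'$.

**Fact 3** (Tardos, 2008, Theorems 1 and 2). For $r\ge4$, there is a jointly random binary matrix and accusation rule with the two properties below. The matrix has $r$ rows and $100r^2\lceil L\rceil$ columns. A binary vector satisfies the *marking condition* if it agrees with every constant column.

- If a vector is computed from all rows but one, the omitted row is accused with probability at most $\delta$.
- If a vector is computed from the rows, then with probability at most $\delta$ it satisfies the marking condition and no row is accused.

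**Fact 4** (Rio, 2009). For martingale differences $d_i$ and $p\ge2$,
$$\Big\|\sum_id_i\Big\|_p^2\le(p-1)\sum_i\|d_i\|_p^2.$$

**Fact 5** (symmetrization and contraction; Ledoux and Talagrand, 1991). For bounded i.i.d. vectors $V_1,\dots,V_M$ and independent uniform signs $\xi_l$,
$$\mathbb E\sup_{\|u\|_\infty\le1}\frac1M\sum_l|\langle V_l,u\rangle|\le\sup_{\|u\|_\infty\le1}\mathbb E|\langle V_1,u\rangle|+2\,\mathbb E\Big\|\frac1M\sum_l\xi_lV_l\Big\|_1 .$$

## B A bound on the number of split pairs

We prove Lemma 2 using four properties of levels.

**(L1)** *If $Q\preceq R\preceq P\in S$ and $\ell(Q)=\ell(P)$, then $\ell(R)=\ell(P)$.*

Write $P=xQy$. Since $S$ is closed under subphrases, the injection $Pz\mapsto Qyz$ shows that $\mathrm{pre}(Q)\ge\mathrm{pre}(P)$. The same holds for $\mathrm{suf}$. Both terms of $\ell$ are therefore nonincreasing as a phrase is extended, which gives the claim.

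**(L2)** *If $xQy$ and $x'Qy'$ lie in $S$ and have level $\ell(Q)$, then one of $y,y'$ is a prefix of the other, and one of $x,x'$ is a suffix of the other.*

Suppose $y$ and $y'$ begin with $ua$ and $ub$, for distinct words $a,b$. By (L1), the phrases $Qu$, $Qua$ and $Qub$ have the same level. Both terms of $\ell$ are monotone, so all three have the same value of $\lfloor\log_2\mathrm{pre}\rfloor$. This contradicts $\mathrm{pre}(Qu)\ge\mathrm{pre}(Qua)+\mathrm{pre}(Qub)$. The argument for $x,x'$ is symmetric.

**(L3)** *For an integer $r\ge0$, a phrase $Q$ has at most $(r+1)^2$ distinct $rs$-extensions in $\mathcal N_s$.*

Write each such extension as $xQy$ and label it by $(\lfloor|x|/s\rfloor,\lfloor|y|/s\rfloor)$. Given two extensions with the same label, extend $Q$ by the shorter left part and the shorter right part. By (L1) and (L2), both are $(s-1)$-extensions of the resulting phrase. By the definition of $\mathcal N_s$, they are equal.

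**(L4)** *If $s-1\le t\le d(P)$, then $\pi_s(P)$ is a $2t$-extension of $P^{(t)}$.*

Let $P$ and $\pi_s(P)$ be $(s-1)$-extensions of $R$. Then $R$ is a $t$-extension of $P^{(t)}$, and $t+s-1\le2t$.

*Proof of Lemma 2.* Fix $v$ and $s$. A *window* is an interval $(i,j]$ with $0\le i<j\le|v|$, where $i$ and $j$ are multiples of $s$ and the content $v_{i+1}\cdots v_j$ lies in $S$.

Group the windows into classes according to their midpoint and the level of their content. There are at most $2NH/s$ classes. By (L1), each class is a nested sequence in which consecutive windows differ by $s$ words at each end.

Suppose $v$ splits $(Z,Z')=(Z_s(P),Z_{2s}(P))$. Put $t=2s-1$ if $Z'\ne\bot$, and $t=s-1$ otherwise. In both cases $d(P)\ge2t$. By (L4), each member of the pair other than $\bot$ is a $2t$-extension of $P^{(t)}$. One member occurs in $v$, so $P^{(t)}$ occurs in $v$.

Shrink an occurrence of $P^{(t)}$ by at most $s-1$ words at each end, until its endpoints are multiples of $s$. The result contains $P^{(t+s-1)}$, and $t+s-1\le d(P)$. It is therefore a window, and its content $Q$ has level $\ell(P)$. Charge the pair to this window.

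The members of the pair other than $\bot$ are $5s$-extensions of $Q$, since $2t+s-1\le5s$. By (L3), there are at most $36$ choices for $Z$ and at most $16+1$ choices for $Z'$. Each window thus receives at most $612$ charges.

It remains to show that few windows of each class are charged.

- **If $Z'\ne\bot$, the window is among the five longest in its class.** Otherwise $v$ contains a phrase $xQy$ of level $\ell(Q)$ with $|x|=|y|=5s$. By (L2), this phrase contains both $Z$ and $Z'$, so the pair is not split.
- **If $Z'=\bot$, the window is among the four shortest in its class.** Otherwise $Q^{(4s)}$ is nonempty and has level $\ell(P)$. Since $Q^{(4s)}\preceq P^{(4s)}\preceq P$, property (L1) gives $d(P)\ge4s$. This contradicts $Z_{2s}(P)=\bot$.

The number of split pairs is therefore at most $(2NH/s)\cdot9\cdot612\le12000\,NH/s$. □
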